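# Design-Free and Robust Estimation of Scale: A Two-Thirds Threshold for Errors with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a linear model with $n$ observations, $p$ regressors, and i.i.d. errors of unknown shape. We ask when a robust measure of the error scale can be estimated consistently for every design. The errors satisfy a smoothness condition on their characteristic function near zero, which allows Cauchy and heavier tails. For $p\le\gamma n$ the answer is that $\gamma$ must be less than $2/3$. Below this value we estimate a weakly continuous scale functional, tuned to $\gamma$ and to the constants in the condition, even if $o(n)$ data points are replaced arbitrarily. At $\gamma=2/3$ no scale functional that is weakly continuous at the normal laws has a consistent regression invariant estimator, even without outliers. The obstruction comes from designs made of isolated triangles. The estimators are theoretical and not meant for computation.

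**Keywords:** Heavy tails; Identifiability; Linear model; Outliers; Regression invariance.

## 1 Introduction

We work with the multiple regression model
$$y_i=x_i^t\beta+\varepsilon_i\qquad\text{for } i=1,\dots,n, \tag{1.1}$$
where the design matrix $X$ is fixed and has rank $p$, and the $\varepsilon_i$ are independent with an unknown common law $F$. If the errors have mean zero and finite variance, the residual sum of squares divided by $n-p$ is unbiased for that variance. Least squares is thus *design-free*: it estimates the same functional of $F$ whatever $X$ may be. However, one outlier can ruin the estimate, and the variance is not weakly continuous.

Rousseeuw and Hubert (1996) proposed robust scale estimators based on the vertical heights of triangles formed by data points, and indicated an extension to multiple regression. These estimators need neither a preliminary fit nor moments. Their limits do depend on the distribution of the regressors. If the shape of $F$ is known, a consistency factor removes this dependence, but for an unknown shape no such factor is available. Robust scales of residuals face a similar difficulty when $p/n$ is not small, because residuals are then distributed quite differently from errors.

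Our purpose is to find out when a scale estimator can be both robust and design-free. For errors with regular tails, in the sense of (2.2) below, we show that this is possible for all designs with $p\le\gamma n$ if and only if $\gamma<2/3$. The positive range includes designs for which $F$ itself is not identifiable. For instance, when observations come in pairs with a separate intercept for each pair, $F$ cannot be told from its reflection.

Section 2 describes the estimators and Section 3 states the results. Section 4 explains the role of triangles, Section 5 discusses earlier work, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Description of the estimators

An estimator is *regression invariant* if it does not change when $y$ is replaced by $y+Xb$. Let $\mathcal F$ be a class of laws and $\mathcal D$ a class of designs. We call a parameter $T(F)$ *robustly estimable* on $\mathcal F$ over $\mathcal D$ if every sequence $m_n=o(n)$ admits regression invariant estimators with the following property. For each $F\in\mathcal F$, the largest error over all replacements of at most $m_n$ points $(x_i,y_i)$ tends to zero in probability, uniformly over $X\in\mathcal D$.

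The replacements may depend on the data and may be leverage points. When $T(F)$ is a distribution, errors are measured in a metric for weak convergence.

**The functional.** Let $\varphi_F$ be the characteristic function of $F$. For $0<\kappa<1$ put
$$\Psi_F(t)=\max_{0\le u\le t}\bigl(1-|\varphi_F(u)|^2\bigr),\qquad S_\kappa(F)=c_\kappa\Big/\int_0^\infty\bigl(1-\Psi_F(t)/\kappa\bigr)_+\,dt, \tag{2.1}$$
where $c_\kappa$ is such that $S_\kappa(N(0,\sigma^2))=\sigma$. This functional exists at all laws, and is location invariant and scale equivariant. Weak convergence implies locally uniform convergence of characteristic functions, so $S_\kappa$ is weakly continuous wherever $\sup\Psi_F>\kappa$. This includes all laws without atoms. Weak continuity is the usual requirement of qualitative robustness (Hampel 1971).

**The errors.** Write $D=t\,d/dt$, with derivatives taken in the weak sense. We say that $F$ has *regular tails*, with constants $0<\alpha<1$ and $C$, if
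$$|D^k(1-\varphi_F)(t)|\le Ct^\alpha\qquad\text{for } 0<t\le1 \text{ and } k=0,1,2,3. \tag{2.2}$$
For some $C$ this holds for every law with three moments and every stable law of index above $\alpha$. It also holds for every centered normal scale mixture with $E|\varepsilon|^\alpha<\infty$, since $D^k(1-e^{-\sigma^2t^2/2})=O(\min(1,\sigma^2t^2))$. This covers the Student, Cauchy and slash laws. The condition is preserved by convolution and reflection, with a larger $C$.

Let $\mathcal F(\alpha,C)$ consist of all location-scale transforms of the laws that satisfy (2.2) and $|\varphi_F(1)|\le1-1/C$. We take $C\ge5$, so that the normal laws are included. The characteristic functions may have zeros.

**The estimator.** For a subspace $V\subset\mathbb R^n$ define
$$d_V(\xi,\xi')=\inf_{w\in V}\frac1n\sum_{i=1}^n\min(1,|\xi_i-\xi_i'-w_i|),\qquad W_V(F,G)=\inf E\,d_V(\xi,\xi').$$
The last infimum is over all couplings of an i.i.d. sample $\xi$ from $F$ with an i.i.d. sample $\xi'$ from $G$. Both are pseudometrics. We have $W_V\le W_0$, where $W_0(F,G)=\inf E\min(1,|\xi_1-\xi_1'|)$ metrizes weak convergence.

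Fix a weakly dense sequence of laws $H_1,H_2,\dots$ and a bound $m<n/2$ on the number of outliers. For a set $J$ of $n-2m$ indices, let $V_J$ be the column space of those rows of the observed design. For $a,b\le n$, Kantorovich–Rubinstein duality gives a function $\psi_{Jab}$ which is 1-Lipschitz for $d_{V_J}$ and satisfies
$$E_{H_a}\psi_{Jab}-E_{H_b}\psi_{Jab}\ge W_{V_J}(H_a,H_b)-1/n .$$
We let it depend on the design only through $V_J$. Put
$$\Delta(G)=\min_{|I|=n-m}\ \max_{J\subset I}\ \max_{a,b\le n}|\psi_{Jab}(y_J)-E_G\psi_{Jab}|,\qquad \delta_n^2=\frac{\log\{2n^3\binom n{2m}\}}{2(n-2m)} .$$

Given weakly compact classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$, choose $\hat k$ and $\hat F\in\mathcal F_{\hat k}$ to minimize $\Delta(\hat F)+\hat k\delta_n$ to within $\delta_n$. (Searching countable dense subsets makes the choice measurable in $y$.) We estimate $T(F)$ by $T(\hat F)$. The estimator is regression invariant and uses no estimate of $\beta$.

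## 3 The two-thirds threshold

Let $\mathcal D(\gamma)$ be the class of all designs with $p\le\gamma n$.

**Theorem 1.** *Fix $0<\alpha<1$ and $C\ge5$.*

*(a) For each $\gamma<2/3$ there is a $\kappa_0=\kappa_0(\gamma,\alpha,C)>0$ such that $S_\kappa$ is robustly estimable on $\mathcal F(\alpha,C)$ over $\mathcal D(\gamma)$ whenever $0<\kappa\le\kappa_0$.*

*(b) Let $S$ be any functional on $\mathcal F(\alpha,C)$ which is weakly continuous at the normal laws and satisfies $S(N(0,\sigma^2))=\sigma$. Then no regression invariant estimator is consistent for $S(F)$ at all $F\in\mathcal F(\alpha,C)$ along all sequences in $\mathcal D(2/3)$, even without outliers.*

In part (a), if location and log-scale range over a bounded set, any prescribed accuracy can be maintained for large $n$ under a sufficiently small fixed fraction of outliers.

For more specific classes we can estimate much more than one functional, and the threshold stays the same.

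**Theorem 2.** *Each of the following is robustly estimable over $\mathcal D(\gamma)$ if and only if $\gamma<2/3$:*

*(a) the law $F$, on the class of centered normal scale mixtures having a finite moment of some positive order;*

*(b) the law of $\varepsilon_1-\varepsilon_2$, on the class of laws with a zero-free characteristic function and $l$ finite moments, for any fixed $l\ge3$.*

*For $\gamma\ge2/3$ consistency fails even without outliers.*

In both classes we thus obtain, for $\gamma<2/3$, the first quartile of $|\varepsilon_1-\varepsilon_2|$ whenever it is unique. This is the functional behind the estimator $Q_n$ of Rousseeuw and Croux (1993). By part (b) no finite number of moments moves the threshold. An exponential moment does.

**Theorem 3.** *On the class of laws with $Ee^{c|\varepsilon|}<\infty$ for some $c>0$, the law of $\varepsilon_1-\varepsilon_2$ is robustly estimable over $\mathcal D(\gamma)$ for every $\gamma<1$.*

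The number $2/3$ enters the positive results through one property of the design. Let $Q$ be the orthogonal projection on the residual space, with columns $q_i$. For nonzero $q_i$ and $q_j$ put
$$d_{ij}=\min_\pm\bigl|\,q_i/|q_i|\pm q_j/|q_j|\,\bigr|=\sqrt{2-2|r_{ij}|},$$
where $r_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$ is the correlation of two least squares residuals. For $0<\theta\le1$, call $i$ *separated* if $|q_i|\ge\theta$ and at most one $j\ne i$ has $q_j\neq0$ and $d_{ij}\le\theta$. Let $\mathcal S(\theta)$ be the class of designs with at least $\theta n$ separated indices.

**Theorem 4.** *If $4\theta^2+\theta\le2/3-\gamma$, then $\mathcal D(\gamma)\subset\mathcal S(\theta)$. The positive statements of Theorems 1 and 2 hold over every $\mathcal S(\theta)$, with $\kappa_0$ depending on $(\theta,\alpha,C)$.*

In particular, any $\gamma<1$ is allowed if the residual correlations stay away from $\pm1$.

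## 4 Isolated triangles

Rousseeuw and Hubert also considered a configuration of *isolated triangles*, formed by disjoint triplets of points. Give each triplet its own intercept and slope, and place its points at $0$, $\lambda$ and $1$. Then $p=2n/3$, and a regression invariant estimator sees only $n/3$ independent signed heights
$$\varepsilon_2-(1-\lambda)\varepsilon_1-\lambda\varepsilon_3 .$$
For symmetric errors, their law does not change when $\varphi_F(t)$ is multiplied by $\exp\operatorname{Re}(c|t|^z)$, provided that
$$1+\lambda^z+(1-\lambda)^z=0. \tag{4.1}$$

For $\lambda=1/2$ one root is $z_0=1+i\pi/\log2$. Hence
$$e^{-|t|}\qquad\text{and}\qquad \exp\{-|t|(1+\delta\cos(\pi\log_2|t|))\} \tag{4.2}$$
give identically distributed heights. For small $\delta$ both belong to normal scale mixtures with moments of all orders below 1. Indeed,
$$|t|^z=\frac{z/2}{\Gamma(1-z/2)}\int_0^\infty(1-e^{-vt^2})\,v^{-1-z/2}\,dv\qquad(0<\operatorname{Re}z<2),$$
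so $|t|+\delta\operatorname{Re}|t|^{z_0}$ is the Laplace exponent of a subordinator, evaluated at $t^2$. To prove Theorem 1(b) we chain such changes, with varying $\lambda$, from a law near $N(0,1)$ to a law near $N(0,4)$.

With two terms instead of three, an equation like (4.1) has no root with $\operatorname{Re}z>0$. This suggests the value $2/3$. The difficulty is that a general design does not split into blocks, and that under heavy tails its least squares residuals need not even be tight.

We therefore study the changes of $\log\varphi_F$ that a sequence of designs fails to detect. They generate a linear space which is invariant under dilations. If two indistinguishable symmetric laws with regular tails differ at low frequencies, this space contains a nonnegative bump or a power $t^z$. Bumps and even powers are detected by linear contrasts. Any other power changes the tails, and is detected by matching individual large errors.

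## 5 Related approaches

Bickel and Freedman (1983) and Mammen (1996) showed that the empirical law of the residuals is misleading when there are many regressors. Maronna and Yohai (2010) proposed corrections to robust residual scales for large $p/n$. The closest work on our question is that of El Karoui and Purdom (2018). For $p$ proportional to $n$, they estimate the error law by deconvolving leave-one-out residuals, assuming finite variance and a gaussian or elliptical design. We allow arbitrary designs, infinite variance and adversarial outliers, and find the exact admissible ratio.

Identification from blocks of replicates goes back to Kotlarski (1967). Equations like (4.1), and log-periodic examples like (4.2), come from Linnik's theory of identically distributed linear forms (see Kagan, Linnik and Rao 1973). Belomestny (2003) studied when one linear form determines the law of its summands. We claim no novelty for that mechanism.

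Scale measures based on characteristic functions were proposed by Markatou, Horowitz and Lenth (1995). The distance $W_V$ is a quotient version of Ornstein's $\bar d$-distance, and $\hat F$ is a minimum distance estimator in the style of Yatracos (1985). Lemma 7 is a variant of a classical argument of Douglas, Shapiro and Shields (1970).

## 6 Conclusions and outlook

For errors with regular tails, a robust scale can be given the same meaning on all designs with $p\le\gamma n$ exactly when $\gamma<2/3$. Our positive results use compactness, so they give no rates and no practical algorithm. We do not know whether (2.2) can be dropped, or whether one value of $\kappa$ serves all the classes $\mathcal F(\alpha,C)$.

## 7 Appendix

Given designs with $n\to\infty$ (possibly along a subsequence) and column spaces $V_n$, write $F\sim G$ if $W_{V_n}(F,G)\to0$. This equivalence relation is closed under weak limits, because $W_V\le W_0$. It is preserved when both laws are convolved with the same law, or when both variables are multiplied by the same nonzero constant. With a bar denoting reflection, $F\sim G$ therefore implies $F*\bar F\sim G*\bar F\sim G*\bar G$. We call this step symmetrization.

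### Reduction to identifiability

**Lemma 1.** *Let $T$ be weakly continuous on $\bigcup_j\mathcal F_j$, and let $\mathcal K\subset\mathcal F_k$ be compact. Suppose that $T(F)=T(G)$ whenever $F\in\mathcal K$, $G\in\bigcup_j\mathcal F_j$, and $F\sim G$ along a sequence in $\mathcal D$. If $m=o(n)$, then with probability at least $1-1/n$ the error of $T(\hat F)$ is $o(1)$, uniformly over $F\in\mathcal K$, $X\in\mathcal D$ and all replacements.*

**Proof.** By McDiarmid's inequality, with probability at least $1-1/n$ the original data satisfy $|\psi_{Jab}-E_F\psi_{Jab}|\le\delta_n$ for all $J,a,b$. Then $\Delta(F)\le\delta_n$ after any replacement, so $\hat F\in\mathcal F_{k+2}$ and $\Delta(\hat F)\le(k+2)\delta_n$.

The set $I$ attaining $\Delta(\hat F)$ contains a set $J$ of original points. For this $J$ we have $|E_F\psi_{Jab}-E_{\hat F}\psi_{Jab}|\le(k+3)\delta_n$. Let $r_n\to0$ be the $W_0$-radius within which $H_1,\dots,H_n$ cover $\mathcal F_{k+2}$. For the original column space $V$ we get
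$$W_V(F,\hat F)\le W_{V_J}(F,\hat F)+2m/n\le(k+3)\delta_n+4r_n+(2m+1)/n\to0 .$$
If the conclusion failed, we could extract weak limits of $F$ and $\hat F$ which are equivalent and have different values of $T$. ∎

### Two ways of telling laws apart

For $F\sim G$, let $\xi,\xi'$ be coupled samples with $Ed_{V_n}(\xi,\xi')\to0$. Let $\xi^L$ be $\xi$ with all entries of modulus above $L$ set to zero.

**Lemma 2.** *Let $L\ge1$, $0<\eta\le1$, and $P(|\xi_1|>L)+P(|\xi_1'|>L)<\nu\le1$. There are nonrandom sets $\mathcal N_n\subset\mathbb R^n$ with*
$$\log|\mathcal N_n|\le\nu n\log\{36L/(\nu\eta)\}$$
*such that $Q(\xi^L-\xi'^L)$ lies within $\eta\sqrt n$ of $\mathcal N_n$ with probability tending to one.*

**Proof.** With probability tending to one, $\xi^L-\xi'^L=w+e_1+e_2$, where $w\in V_n$, the vector $e_1$ has at most $k=\lfloor\nu n\rfloor$ nonzero entries, and $|e_2|\le\eta\sqrt n/2$. Then $Qe_1$ has length at most $3L\sqrt n$. It lies in one of $\binom nk\le(e/\nu)^{\nu n}$ subspaces of dimension at most $k$. In each of them the ball of that radius has an $(\eta\sqrt n/2)$-net of at most $(13L/\eta)^k$ points. ∎

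**Lemma 3.** *Let $\liminf\operatorname{tr}Q/n>0$, and let $F\sim G$ be symmetric with finite variances. There are $b\ge0$ and a square summable sequence $(c_j)$ with $\max|c_j|=1$ such that*
$$e^{-b\sigma_F^2t^2/2}\prod_j\varphi_F(c_jt)=e^{-b\sigma_G^2t^2/2}\prod_j\varphi_G(c_jt)\qquad\text{for all }t. \tag{7.1}$$
*In particular, if $0<\varphi_F\le\varphi_G$ on an interval $[0,t_1)$, then $\varphi_F=\varphi_G$ there.*

**Proof.** Put $u=Q(\xi-\xi')$ and $A=1+\sigma_F+\sigma_G$, and fix $0<\delta<1$. Apply Lemma 2 with $\eta=1/L$, $\nu=A^2/L^2$ and $L$ large. With probability tending to one, $|\xi-\xi'|\le A\sqrt n$, and $u$ is within $\delta\sqrt n$ of a fixed set of at most $e^{\delta n}$ vectors $v$ of length at most $2A\sqrt n$.

Given $\zeta>0$, choose $M$ so that $|\xi-\xi^M|$ and $|\xi'-\xi'^M|$ are at most $\zeta\sqrt n$ with probability tending to one. By Hoeffding's inequality, with probability tending to one, $|\langle v,\xi^M\rangle|\le4AM\sqrt\delta\,n$ for all these $v$, and likewise for $\xi'$. Hence
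$$|u|^2/n=\langle u,\xi-\xi'\rangle/n\le A\delta+8AM\sqrt\delta+4A\zeta .$$
Letting $\delta\to0$ and then $\zeta\to0$ shows that $|u|^2/n\to0$ in probability.

A positive fraction of the $Q_{ii}$ are bounded away from zero, so we can select such an $i=i_n$ with $u_i\to0$ in probability. Then $\prod_j\varphi_F(Q_{ij}t)-\prod_j\varphi_G(Q_{ij}t)\to0$. Order the $|Q_{ij}|$ decreasingly. Along a subsequence they converge to numbers $c_j$ with $c_1>0$, and their sum of squares converges to $b+\sum c_j^2\le1$. The $j$th entry is at most $j^{-1/2}$, and $\log\varphi_F(t)=-\sigma_F^2t^2/2+o(t^2)$. Passing to the limit and rescaling $t$ gives (7.1).

Under the last hypothesis $\sigma_F\ge\sigma_G$, and both products are positive on $[0,t_1)$. A strict inequality $\varphi_F(t)<\varphi_G(t)$ would then contradict (7.1). ∎

**Lemma 4.** *If $4\theta^2+\theta\le2/3-\gamma$, then $\mathcal D(\gamma)\subset\mathcal S(\theta)$.*

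**Proof.** Among the indices with $|q_i|\ge\theta$ that are not separated, choose a maximal set $R$ whose mutual distances $d_{ij}$ exceed $2\theta$. The balls of radius $\theta$ about its members are disjoint and contain at least three indices each. Thus $|R|\le n/3$.

Let $\Pi$ project on the part of the residual space orthogonal to all $q_i$ with $i\in R$. Every index that is not separated has $|\Pi q_i|\le2\theta$. Therefore
$$n-p-n/3\le\operatorname{tr}\Pi=\sum_i|\Pi q_i|^2\le4\theta^2n+\#\{i\text{ separated}\}.\qquad∎$$

**Lemma 5.** *Let $F\sim G$ along a sequence in $\mathcal S(\theta)$. Suppose both laws are symmetric, with densities bounded by a multiple of $|x|^{-1-\rho}$ for some $\rho>0$. Then*
$$P_F(|\varepsilon|>x)-P_G(|\varepsilon|>x)=o(x^{-\rho})\qquad\text{as }x\to\infty .$$

**Proof.** Divide the variables by a large $s$, denote the rescaled coupled samples by $\xi,\xi'$, and put $\tau=s^{-\rho}$. By the Arzelà–Ascoli theorem, every sequence $s\to\infty$ has a subsequence along which
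$$\tau^{-1}P(|\xi_1|>x)\to A(x),\qquad\tau^{-1}P(|\xi_1'|>x)\to A'(x),$$
uniformly for $x$ away from zero. The limits are continuous and vanish at infinity. It suffices to prove $A=A'$.

*Step 1: groups.* To a separated $i$ attach the group $\{j:q_j\ne0,\ d_{ij}\le\theta/2\}$. It has one or two members. By the triangle inequality, every nonzero $q_k$ outside the group is at distance more than $\theta/2$ from each member. Hence two groups are equal or disjoint, and there are at least $\theta n/2$ of them.

Let $a\ge b$ be the lengths $|q_j|$ in a group, with $b=0$ for a singleton. Then $a\ge\theta$. Along a subsequence of $n$, the empirical law of the pairs $(a,b)$ converges. Fix $(a_0,b_0)$ in the support of the limit.

*Step 2: residuals near a large error.* Fix $h>0$ and $L\ge1$. Take $\eta<1$ so small that $\zeta=\sqrt{12\eta L}<h\theta/4$. Put $c=\min(1,1/\rho)$ and $\delta=c\eta/(2L)<h$. Below, $\tau$ is small and then $n$ is large. Constants in $O(\cdot)$ may depend on $L$ and $\eta$, but not on $\tau$ or $n$.

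Call $j$ a *jump* of $\xi$ if $\delta<|\xi_j|\le L$. This has probability $O(\tau)$. The neighborhoods $N(k)=\{k\}\cup\{j:|Q_{kj}|>\delta\}$ define a symmetric relation and have at most $1+\delta^{-2}$ elements. Write
$$(Q\xi^L)_k=\sum_{\text{jumps }j\in N(k)}Q_{kj}\xi_j+R_k ,$$
and define $R_k'$ in the same way. The remainder $R_k$ is a sum of independent centered terms bounded by $\delta L$. Its variance is at most $E(\xi_1^L)^2=O(\tau^c)$. Bennett's inequality gives
$$P(|R_k|>\eta)\le2\{e\operatorname{Var}(R_k)/(\delta L\eta)\}^{\eta/(\delta L)}=O(\tau^2).$$

Call $k$ *irregular* if $|R_k|>\eta$, or $|R_k'|>\eta$, or $N(k)$ contains two jumps of the same sample. This has probability $O(\tau^2)$. Put $u=Q(\xi^L-\xi'^L)$. If $|u_k|>2\eta$, then $k$ is irregular or $N(k)$ contains a jump. By Markov's inequality, outside an event of probability $O(\tau^{1/2})$, at most $\tau^{3/2}n$ indices are irregular and at most $\tau^{1/2}n$ have $|u_k|>2\eta$.

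*Step 3: $u$ is small at most jumps.* Apply Lemma 2 with accuracy $\eta\tau$ and $\nu=C_1\tau L^{-\rho}$, where $C_1$ depends only on $F$, $G$ and $\rho$. Then $\log|\mathcal N_n|\le3\nu n\log(1/\tau)$. The approximating $v\in\mathcal N_n$ has $|u_k-v_k|\le\eta$ for all but $\tau^2n$ indices. So $B(v)=\{k:|v_k|>3\eta\}$ has at most $2\tau^{1/2}n$ elements.

In a fixed set of this size, the number of jumps of one sample is binomial with mean $O(\tau^{3/2}n)$. It exceeds $10\nu n$ with probability at most
$$\{O(\tau^{1/2})\}^{10\nu n}\le\exp\{-\tfrac{10}3\nu n\log(1/\tau)\}.$$
This permits a union bound over $\mathcal N_n$. Call $k$ *bad* if it is irregular or $|u_k|>4\eta$. With probability at least $1/2$, the bounds of Step 2 hold and at most $21\nu n$ jumps of the two samples are bad.

*Step 4: matching.* Let $i$ be a jump of $\xi$ which is not bad and has $|\xi_iq_i|>h$. If $N(i)$ contained no jump of $\xi'$, then $|Q_{ii}\xi_i|\le6\eta$, giving the contradiction $|\xi_iq_i|^2\le6\eta L<h^2$. So $N(i)$ contains exactly one such jump $j$, and
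$$|Q_{ii}\xi_i-Q_{ij}\xi_j'|\le6\eta .$$
If $j$ is not bad, then $i$ is the only jump of $\xi$ in $N(j)$, so also $|Q_{ij}\xi_i-Q_{jj}\xi_j'|\le6\eta$. Since $Q_{ij}=\langle q_i,q_j\rangle$,
$$|\xi_iq_i-\xi_j'q_j|^2=\xi_i(Q_{ii}\xi_i-Q_{ij}\xi_j')-\xi_j'(Q_{ij}\xi_i-Q_{jj}\xi_j')\le\zeta^2 .$$
It follows that $|\xi_j'q_j|>h-\zeta$ and $d_{ij}\le2\zeta/h<\theta/2$. Thus if $i$ belongs to a group, $j$ belongs to the same group.

A regular $j$ arises from at most one $i$, and an irregular $j$ from at most $1+\delta^{-2}$. After discarding at most $43\nu n$ jumps of $\xi$, we therefore have an injective matching with these properties.

*Step 5: counting.* Consider the groups whose $(a,b)$ lies in a fixed neighborhood of $(a_0,b_0)$. Their number is at least a positive multiple of $n$. Sum over these groups, with $h/0=\infty$. Step 4 and the law of large numbers give, for large $n$,
$$\sum\Big\{P\big(|\xi_1|>\tfrac ha\big)+P\big(|\xi_1|>\tfrac hb\big)\Big\}\le\sum\Big\{P\big(|\xi_1'|>\tfrac{h-\zeta}a\big)+P\big(|\xi_1'|>\tfrac{h-\zeta}b\big)\Big\}+50\nu n .$$
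The last term also covers the entries above $L$. Divide by $\tau$ times the number of groups. Let $\tau\to0$, then $\eta\to0$, then $L\to\infty$, and finally shrink the neighborhood. This yields
$$A(h/a_0)+A(h/b_0)\le A'(h/a_0)+A'(h/b_0).$$

Exchanging the samples gives equality. So $f=A-A'$ satisfies $f(h/a_0)=-f(h/b_0)$ for all $h>0$. If $b_0=0$ or $b_0=a_0$, then $f=0$. Otherwise $|f(x)|=|f((a_0/b_0)^kx)|\to0$ as $k\to\infty$. ∎

### Two analytic lemmas

For $0<\omega<1$, let $\mathcal H_\omega^l$ be the Hilbert space of real functions on $(0,1]$ with
$$\|a\|^2=\sum_{k=0}^l\int_0^1|D^ka(t)|^2\,t^{-2\omega-1}dt<\infty .$$
The substitution $a(t)=t^\omega f(-\log t)$ identifies it with the Sobolev space $H^l(0,\infty)$, with an equivalent norm. In particular $|D^ka(t)|=O(\|a\|t^\omega)$ for $k<l$. Functions of $t$ are extended evenly.

Fix a smooth even $\chi$ which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Fix also a symmetric law $K$ whose characteristic function is smooth, positive on $(-1,1)$, and zero elsewhere. The normalized convolution square of an even bump will do.

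**Lemma 6.** *There is a $c=c(\omega)$ such that, for every $a\in\mathcal H^2_\omega$ with $\|a\|\le\epsilon$,*
$$\varphi_K(t)\exp\{a(t)-c\epsilon|t|^\omega\}$$
*is the characteristic function of a law $P_\epsilon(a)$. This law is weakly continuous in $a$.*

**Proof.** Extend $a$, with comparable norm, so that it vanishes beyond 2. Put $k(x)=\pi^{-1}\int_0^\infty a(t)\cos(tx)\,dt$. For $x\ge1$ split $a$ into $a(t)\chi(xt)$ and the rest. The first part contributes $O(\|a\|x^{-1-\omega})$. After two integrations by parts, the second is at most a constant times
$$x^{-2}\int_{1/x}^2(|a|+|Da|+|D^2a|)\,t^{-2}dt=O(\|a\|x^{-1-\omega}),$$
by the Cauchy–Schwarz inequality. Thus $|k(x)|=O(\|a\|(1+|x|)^{-1-\omega})$ for all $x$.

Since $a(0)=0$, Fourier inversion gives $a(t)=\int(\cos tx-1)k(x)\,dx$. The function $-|t|^\omega$ has the same form, with a positive multiple of $|x|^{-1-\omega}$ in place of $k$. For large $c$ the combined Lévy density is nonnegative. Continuity follows from pointwise convergence of the characteristic functions. ∎

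**Lemma 7.** *Let $e^{\delta u}f(u)\in L^2(0,\infty)$ for some $\delta>0$. Let $M$ be the closed complex span of the functions $f(\cdot+v)$, $v\ge0$. Then $M$ contains some $e^{-\zeta u}$ with $\operatorname{Re}\zeta>0$, or $M=L^2(0,b)$ for some $0\le b<\infty$.*

**Proof.** We use the Beurling–Lax theorem (Lax 1959): the Laplace transform maps each nonzero closed subspace of $L^2(0,\infty)$ that is invariant under right shifts onto $\Theta\mathbb H^2$. Here $\mathbb H^2$ is the Hardy space of the right half-plane and $\Theta$ is an inner function.

If $M^\perp=\{0\}$ we are done. Otherwise apply the theorem to $M^\perp$. A zero of $\Theta$ puts an exponential in $M$. In the absence of zeros, $\Theta$ is $e^{-bz}$ times a singular inner factor, given by a measure on the imaginary axis. We show that this measure vanishes, so that $M=L^2(0,b)$.

Let $\Theta_1$ be the factor given by the restriction of the measure to a bounded interval. Put $f^*(z)=\int e^{zu}\overline{f(u)}\,du$. For an inner $\Theta'$, the transform of $f$ is orthogonal to $\Theta'\mathbb H^2$ exactly when $\Theta'f^*$, on the imaginary axis, is the boundary function of an element of $\mathbb H^2$. So $\Theta f^*$ has such an extension $k$. By boundary uniqueness, $k=\Theta f^*$ for $0<\operatorname{Re}z<\delta$.

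In this strip $|k/\Theta_1|\le|f^*|$, and $f^*$ has bounded $L^2$ norms on vertical lines. For $\operatorname{Re}z\ge\delta/2$, $|\Theta_1|$ is bounded below. Hence $k/\Theta_1\in\mathbb H^2$. The shift invariant space $(\Theta/\Theta_1)\mathbb H^2$ is thus orthogonal to the transform of $f$, and so to the transform of $M$. It is therefore contained in $\Theta\mathbb H^2$, which forces $\Theta_1$ to be constant. ∎

### Identification near the origin

**Proposition.** *Given $\theta,\alpha,C$, there is a $t_0>0$ with the following property. If $F$ and $G$ are symmetric, satisfy (2.2), and $F\sim G$ along a sequence in $\mathcal S(\theta)$, then $\varphi_F=\varphi_G$ on $[0,t_0]$.*

**Proof.** Designs in $\mathcal S(\theta)$ have $\operatorname{tr}Q\ge\theta^3n$, so Lemma 3 applies to them.

*Step 1: amplification.* Suppose that $b(t)=\int(\cos tx-1)k(x)\,dx$ on $[-1,1]$, with $k$ even and integrable. For $0\le r\le1$ let $B_r$ be $K$ convolved with the compound Poisson law of Lévy density $rk^++(1-r)k^-$. Then $\varphi_{B_r}=\varphi_{B_0}e^{rb}$.

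Suppose also that $A\sim A'$, and that $\varphi_{A'}=\varphi_Ae^{b/j}$ on $[-1,1]$ for a positive integer $j$. Then $B_r*A\sim B_r*A'=B_{r+1/j}*A$ for $r\le1-1/j$. After $j$ steps,
$$B_0*A\sim B_1*A . \tag{7.2}$$
The difference has been multiplied by $j$, while only one copy of $A$ was used.

*Step 2: choice of $\epsilon$.* Put $\omega=\alpha/2$. Fix a smooth nonzero $b_*\ge0$ supported in $(1/2,1)$. Its kernel $k$ decreases rapidly, so the corresponding laws $B_0^*,B_1^*$ have finite variances. There is an $\epsilon=\epsilon(\theta,\alpha)>0$ such that
$$B_0^**P_\epsilon(0)\not\sim B_1^**P_\epsilon(0)\quad\text{along every sequence in }\mathcal S(\theta). \tag{7.3}$$
Otherwise, since $P_\epsilon(0)\to K$ as $\epsilon\to0$, a diagonal sequence would give $B_0^**K\sim B_1^**K$, contrary to Lemma 3. Write $P=P_\epsilon$ and $\mathcal H=\mathcal H_\omega^2$.

*Step 3: a linear space.* Let $U$ be the open ball of radius $\epsilon/2$ in $\mathcal H$. Let $\mathcal G$ be the set of $h\in\mathcal H$ such that $P(a)\sim P(a+\lambda h)$ whenever $\lambda$ is real and $a$, $a+\lambda h$ lie in $U$. This set is closed. It is also a linear space, because a segment in direction $h_1+h_2$ can be replaced by a staircase inside $U$.

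Put $f_s(t)=\log\varphi_F(t/s)$, $\tilde f_s(t)=\log\varphi_G(t/s)$ and $g_s=\tilde f_s-f_s$. By (2.2) there is an $s_0=s_0(\theta,\alpha,C)$ such that, for $s\ge s_0$,
$$\|f_s\|,\ \|\tilde f_s\|\le\epsilon/8\qquad\text{and}\qquad |D^kg_s(t)|=O(t^\alpha)\ \text{ for }k\le3 .$$

Let $a\in U$. Convolving $P(a-f_s)$ with the rescaled $F$ and $G$ gives $P(a)\sim P(a+g_s)$. The reverse step at another scale $s'\geq s_0$ gives $P(a)\sim P(a+g_s-g_{s'})$. All arguments of $P$ used here have norm at most $\epsilon$.

Take $s'=se^\delta$. Since $Dg_s\in\mathcal H$, the quotient $(g_s-g_{s'})/\delta$ tends to $Dg_s$ in $\mathcal H$ as $\delta\downarrow0$. Suppose $\lambda>0$ and $a+\lambda Dg_s\in U$. For small $\delta$ we may repeat the step $\lfloor\lambda/\delta\rfloor$ times without leaving $U$. In the limit, $P(a)\sim P(a+\lambda Dg_s)$. Negative $\lambda$ follow by symmetry. Hence $Dg_s\in\mathcal G$ for all $s\ge s_0$.

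*Step 4: two alternatives.* In the variable $u=-\log t$, the functions $t^{-\omega}Dg_s$ are multiples of the left translates of $t^{-\omega}Dg_{s_0}$. This function and its first two derivatives decay exponentially. The operator $(1-d/du)^2$ is an isomorphism from $H^2(0,\infty)$ onto $L^2(0,\infty)$, since the inverse of $1-d/du$ is $f\mapsto\int_0^\infty e^{-v}f(\cdot+v)\,dv$. The operator and its inverse commute with left translations, preserve exponentials up to a factor, and preserve vanishing on $[b,\infty)$. By Lemma 7, one of the following holds:

(i) $\mathcal G$ contains $\operatorname{Re}t^z$ for some $z$ with $\rho=\operatorname{Re}z>0$;

(ii) for some $t_1\in(0,1]$, the function $Dg_{s_0}$ vanishes on $(0,t_1]$, and $\mathcal G$ contains every element of $\mathcal H$ that vanishes there.

*Step 5: (i) is impossible.* Take $b=\operatorname{Re}|t|^z$ in Step 1, with $k$ the inverse Fourier transform of $\chi b$. The formula for the transform of a power shows that, up to a rapidly decreasing term,
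$$k(x)=\operatorname{Re}(c_z|x|^{-1-z})\quad\text{for }|x|\ge1,\qquad c_z=-\pi^{-1}\Gamma(1+z)\sin(\pi z/2).$$

Choose $s>1$ with $s^{\,i\operatorname{Im}z}=1$, and then $j$ so large that $s^\rho b/j\in U$. Let $A$ and $A'$ be the laws $P(0)$ and $P(s^\rho b/j)$ with their variables divided by $s$. They satisfy the hypotheses of Step 1. Letting $s\to\infty$ in (7.2) gives $B_0\sim B_1$.

If $z$ is an even integer, then $k$ decreases rapidly and $b>0$ on $(0,1)$. This contradicts Lemma 3.

Otherwise $c_z\ne0$. Consider a sum of $l$ independent variables whose densities are $O((1+|x|)^{-1-\rho})$. Some summand is at least $1/l$ of the sum in modulus, so the sum has density $O(l^{2+\rho}(1+|x|)^{-1-\rho})$. For fixed $l$, its tail probability is the sum of the individual tail probabilities up to $o(x^{-\rho})$, since two large summands have probability $O(x^{-2\rho})$.

Now average over the Poisson number of terms, using dominated convergence. We find that $B_0$ and $B_1$ satisfy the hypotheses of Lemma 5, whereas
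$$P_{B_1}(|\varepsilon|>x)-P_{B_0}(|\varepsilon|>x)=2\operatorname{Re}(c_zx^{-z}/z)+o(x^{-\rho}).$$
This contradicts that lemma.

*Step 6.* Thus (ii) holds. If $t_1\le1/2$, then $b_*\in\mathcal G$, so $P(0)\sim P(b_*/j)$ for large $j$. Then (7.2) contradicts (7.3). Hence $t_1>1/2$. Since $g_{s_0}(0)=0$, the function $g_{s_0}$ vanishes on $[0,1/2]$. Take $t_0=1/(2s_0)$. ∎

### Proofs of the theorems

We prove the positive parts of Theorems 1 and 2 over $\mathcal S(\theta)$. Together with Lemma 4, this also proves Theorem 4.

**Proof of Theorem 1(a).** The laws satisfying (2.2) and $|\varphi(1)|\le1-1/C$ form a tight and weakly closed set. Let $\mathcal F_k$ consist of their transforms with location in $[-k,k]$ and scale factor in $[1/k,k]$. These classes are compact.

Let $F\sim G$ in $\mathcal F(\alpha,C)$. After rescaling and possibly exchanging the laws, $F$ has scale factor 1 and $G$ has scale factor at most 1. Both symmetrizations then satisfy (2.2) with a constant depending only on $C$. The Proposition gives $|\varphi_F|=|\varphi_G|$ on $[0,t_0]$.

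Put $j=\lceil1/t_0\rceil$. The inequality $1-\cos jx\le j^2(1-\cos x)$ yields
$$\Psi_F(t_0)\ge j^{-2}(1-|\varphi_F(1)|^2)\ge1/(Cj^2).$$
For $\kappa\le\kappa_0=1/(2Cj^2)$, the integrands in (2.1) for $F$ and $G$ agree on $[0,t_0]$ and vanish beyond. So $S_\kappa(F)=S_\kappa(G)$. The same bound shows that $S_\kappa$ is continuous on $\mathcal F(\alpha,C)$. Lemma 1 now applies with $\mathcal K=\mathcal F_k$.

The remark after Theorem 1 follows as well. If it failed for every fixed fraction, a diagonal sequence with $m=o(n)$ would contradict Lemma 1. ∎

**Proof of Theorem 1(b).** By Hurwitz's theorem, (4.1) has roots $z_\lambda\to z_0$ as $\lambda\to1/2$. For $\lambda\ne1/2$ close to $1/2$ we have $z_\lambda\ne z_0$, because a root with real part 1 requires $\lambda^z$ to be negative real.

The map $z\mapsto t^z$ is holomorphic from $\{\operatorname{Re}z>\alpha\}$ into the complexification of $\mathcal H_\alpha^4$. A continuous linear functional that annihilates all $t^{z_\lambda}$ therefore annihilates $t^2$. By the Hahn–Banach theorem, for every $R$ there is a finite sum $h=\sum_lh_l$, with $h_l=\operatorname{Re}(c_lt^{z_{\lambda_l}})$, such that
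$$\|h+\tfrac32R^2t^2\|\le\tfrac12\qquad\text{in }\mathcal H_\alpha^4 .$$

Start from $\varphi_K(t)\exp(-R^2t^2/2-c|t|^\alpha)$, with $c=c(\alpha)$ from Lemma 6. Add the functions $h_l/j$ to the exponent one at a time, and repeat this cycle $j$ times. For large $j$, the amount added is always within $1/2$ of some $rh$ with $0\le r\le1$. So every function in the chain has the form
$$\varphi_K(t)\exp\{-vR^2t^2/2-c|t|^\alpha+a(t)\},\qquad1\le v\le4,\quad\|a\|\le1,$$
with $v=1$ at the start and $v=4$ at the end. By Lemma 6 these are characteristic functions.

Divide all the variables by $R$. Apart from the scale factor $\sqrt v$, each characteristic function becomes $e^{-t^2/2}(1+r(t))$, where $|D^kr(t)|=O(R^{-\alpha}t^\alpha)$ on $(0,1]$ for $k\le3$. Also $|D^k(1-e^{-t^2/2})|\le4t^2$ there. For large $R$ the whole chain therefore lies in $\mathcal F(\alpha,5)\subset\mathcal F(\alpha,C)$.

By (4.1), consecutive laws give the same distribution of the signed heights on one of the triangle designs of Section 4. If a consistent estimator existed, $S$ would be constant along the chain. As $R\to\infty$ the endpoints tend to $N(0,1)$ and $N(0,4)$, so continuity would give $1=2$. ∎

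**Proof of Theorem 2.** (a) Let $\mathcal F_k$ consist of the mixtures whose mixing scale satisfies $E\sigma^{1/j}\le j$ for some $j\le k$. These classes are compact. Any two of their members satisfy (2.2) with common constants. If they are equivalent, the Proposition shows that their characteristic functions agree near zero. Both functions are analytic on $(0,\infty)$, so the laws coincide and Lemma 1 applies. The negative statement follows from (4.2).

(b) Take $\mathcal F_k=\{F:E|\varepsilon|^l\le k\}$. Let $F\sim G$, where $\varphi_F$ has no zeros, and symmetrize. Then $\varphi_F>0$ and $\varphi_G\ge0$. By the Proposition they agree on some $[0,t_1]$ with $t_1>0$, so the variances agree.

In (7.1), finitely many $|c_j|$ equal 1 and the others are at most some $c\in(0,1)$. For $t\le t_1/c$ the factors with $|c_j|<1$ agree and have a positive product. Cancelling them gives $\varphi_F(t)=\varphi_G(t)$. By iteration the symmetrized laws coincide. Lemma 1 applies with $\mathcal K$ consisting of the original law $F$.

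For the negative statement, take an odd integer $\rho>l$. Put $a=2^{1/\rho}$ and $z=\rho+i\pi/\log a$, so that $2+a^z=0$. Use disjoint triplets whose residual space is spanned by $(1,1,a)$. Again $p=2n/3$.

Let $\varphi_0$ be the Student characteristic function with $\rho$ degrees of freedom, multiplied by the normalized convolution square of $\exp(-t^{\rho+1})$. It is a positive characteristic function, and its density is of exact order $(1+|x|)^{-1-\rho}$. For $0<\delta\le1$ put
$$r(t)=\varphi_0(t)\{\exp(\delta\operatorname{Re}|t|^z)-1\}.$$
All derivatives of $\varphi_0$ on $(0,\infty)$ are $O(\exp(-c't^{\rho+1}))$ for some $c'>0$. Hence $|D^kr(t)|=O(\delta t^\rho e^{-t})$ for each $k$.

Split at $1/|x|$ as in Lemma 6 and integrate by parts $\rho+2$ times. This shows that the inverse transform of $r$ is $O(\delta(1+|x|)^{-1-\rho})$. For small $\delta$, the function $\varphi_0+r$ is therefore a positive characteristic function with $l$ moments. It gives the contrasts the same law as $\varphi_0$ does, but $\varepsilon_1-\varepsilon_2$ a different law. ∎

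**Proof of Theorem 3.** Take $\mathcal F_k=\{F:Ee^{|\varepsilon|/k}\le k\}$. Let $F\sim G$ along a sequence in $\mathcal D(\gamma)$, and symmetrize. The difference $\varphi_F-\varphi_G$ is real analytic on the line. If it is not identically zero, it has a strict sign on some interval $(0,t_1)$ where both functions are positive. This contradicts Lemma 3. So the symmetrized laws coincide, and Lemma 1 applies. ∎
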